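# The Neural Tangent Kernel Approximates the Influence Functions of ReLU Networks Better than Their Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

The influence function (IF) records how the test loss of a model responds to the deletion of training data. Zhang and Zhang (2022) proved that the neural tangent kernel (NTK) approximates the IFs of regularized two-layer ReLU networks. However, they approximate the original and the retrained network separately, so their error bound is no smaller than the prediction error, which can far exceed the IF itself. We prove that the two errors cancel. For $n$ inputs with a bounded density and regularization $\lambda$, the error bound for deleting a group $S$ gains a factor $|S|/\lambda$. This holds simultaneously for all groups and all stationary points with bounded residuals. When $n/\lambda$ is bounded, a width polylogarithmic in $n$ resolves IFs of size $1/n$. The main tool is a change of measure showing that few trained neurons lie near a ReLU kink. Three lower bounds show that (1) the rate $|S|/(\lambda\sqrt m)$ at width $m$ is optimal up to logarithms for $\lambda=n$; (2) the order $(n/\lambda)^4$ in our width condition is needed for accuracy in general; (3) the gain can disappear on duplicated inputs.

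## 1 Introduction

Koh and Liang (2017) proposed to explain a prediction by asking how it would change if one training point were deleted. Retraining for every point is too costly, and the usual Hessian-based estimate can be unreliable for neural networks (Basu et al. 2021). Zhang and Zhang (2022) instead computed the deletion effect exactly for NTK ridge regression. Consider a two-layer ReLU network with width $m$, initialization scale $\kappa$ and bounded outputs. Their main result is that this estimate has error $O(\epsilon)$ with probability $1-\delta$ if

$$\lambda<\sqrt n,\qquad \kappa=O\Big(\frac{\sqrt\delta\lambda\epsilon}{n}\Big),\qquad m=\Omega\Big(\frac{n^8}{\kappa^2\epsilon^2\delta^4\lambda^6}\Big).\tag{1}$$

With bounded residuals, deleting one point changes a ridge predictor by only $O(1/\lambda)$. A useful guarantee therefore needs an error well below $1/\lambda$. The proof under (1) adds the prediction errors of two networks, so even an optimal prediction bound would have to push both below $1/\lambda$. To avoid this, the two networks must be compared directly. ReLU makes this difficult: a small change of the residuals can move a neuron across a kink, which changes its gradient and can move it across further kinks.

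In this work we control these cascades. Our contributions are as follows:

- We prove an error bound proportional to the scale $|S|/\lambda$ of the deletion effect. Up to a logarithm, the required width depends on $n$ only through $n/\lambda$. If the estimate uses the residuals of the trained network, $\kappa$ need not be small (Theorem 1).
- For the estimate of Zhang and Zhang, we weaken (1) on every dataset. On non-degenerate inputs we also reduce the error from $O(\epsilon)$ to $O(\epsilon/\lambda)$ (Theorem 2).
- We give lower bounds concerning the width, the regularization and the inputs (Theorems 3–5). In one example the prediction error exceeds the IF by a factor of nearly $n$, so adding prediction errors cannot give our results.

## 2 Related Works

### 2.1 Influence Functions and Stability

Koh et al. (2019) studied the accuracy of IFs for groups. Rubinstein and Hopkins (2025) obtained sharp bounds for IFs and Newton steps under local strong convexity and a Lipschitz condition on the Hessian. Richards and Kuzborskij (2021) proved that gradient descent on shallow networks with smooth activations is stable under a change of one sample. They noted that their Hessian argument does not readily extend to ReLU. All these analyses use smoothness, which the ReLU loss lacks.

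Writing a random perturbation as a function of the solution and changing variables is a known idea. It is used for convex problems in differential privacy (Chaudhuri et al. 2011) and selective inference (Tian Harris et al. 2016). It also underlies Kac–Rice formulas, which Özkan and Hirsch (2026) apply to ReLU networks with Gaussian weights. We use it for all stationary points of a non-convex training loss.

### 2.2 Finite-width Theory of NTK

The NTK is due to Jacot et al. (2018). Du et al. (2019) and Arora et al. (2019) showed that few activations change between initialization and convergence, and our Lemma 4 is their argument. Lee et al. (2020) related networks with small weight decay to NTK ridge regression. Later comparisons with kernel predictors include Lai et al. (2023) and Zhou et al. (2026). These works compare a single network with a kernel model. We know of no earlier bound for ReLU networks that captures the cancellation between two trained networks.

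## 3 Preliminaries

### 3.1 Notations

The letters $C$ and $c$ denote sufficiently large and sufficiently small positive absolute constants, which may change between occurrences. For $S\subseteq[n]$ we put $T=[n]\setminus S$. The superscript $\setminus S$ indicates training on $T$ only. We write $\sigma(z)=\max(z,0)$, so that $\partial\sigma(z)$ is $\{0\}$, $[0,1]$ or $\{1\}$ for $z<0$, $z=0$ or $z>0$.

### 3.2 Network Models and Training Dynamics

We use the model and loss of Zhang and Zhang:

$$f(x;W)=\frac1{\sqrt m}\sum_{r=1}^m a_r\sigma(w_r^\top x),\qquad \mathcal L^{\setminus S}(W)=\frac12\sum_{j\in T}(f(x_j;W)-y_j)^2+\frac\lambda2\|W-W(0)\|_F^2 .$$

The full loss is $\mathcal L=\mathcal L^{\setminus\emptyset}$. The weights $w_r(0)\sim\mathcal N(0,\kappa^2I_d)$ and the untrained signs $a_r\sim\mathrm{unif}\{\pm1\}$ are independent of each other and of the data. All inputs, including the fixed test input $x_{te}$, are unit vectors, and all labels lie in $[-1,1]$. Throughout, $0<\lambda\le n$, $0<\kappa\le1$, $0<\delta<1$ and $M\ge1$.

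**Definition 1.** A matrix $W$ is *$M$-stationary* for $\mathcal L^{\setminus S}$ if $|f(x_j;W)-y_j|\le M$ for $j\in T$ and

$$w_r=w_r(0)+\frac{a_r}{\sqrt m}\sum_{j=1}^n\beta_js_{rj}x_j\quad(r\in[m])\qquad\text{for some }s_{rj}\in\partial\sigma(w_r^\top x_j),\tag{2}$$

where $\beta_j=(y_j-f(x_j;W))/\lambda$ for $j\in T$ and $\beta_j=0$ for $j\in S$.

Local minimizers satisfy (2), and so does every limit point of gradient flow (Lemma 1). The bounded-output assumption of Zhang and Zhang makes $M$ a constant. Without that assumption, gradient flow admits $M=(1+\sqrt{n/\lambda})(1+C\kappa\sqrt{\log(8n/\delta)})$, by Lemmas 1 and 4.

**Definition 2.** The inputs are *$(A,p)$-spread*, with $A,p\ge0$, if they are independent, lie in a fixed subspace $\mathcal V$ of dimension $d_0$, and satisfy

$$\frac1n\sum_{j=1}^n\mathbb P\big[\sqrt{d_0}\,|v^\top x_j|\le t\big]\le p+At\qquad\text{for all unit }v\in\mathcal V\text{ and }t\ge0 .$$

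The uniform distribution on the unit sphere of $\mathcal V$ is $(1,0)$-spread for $d_0\ge3$. Any distribution with density at most $A$ relative to it is therefore $(A,0)$-spread. Every deterministic dataset is $(0,1)$-spread. The labels may depend on the inputs arbitrarily.

We abbreviate

$$B=\frac n\lambda,\qquad L=\log\frac{8n}\delta,\qquad q=40np+\log\frac3\delta,$$

$$\eta=\frac{MB}{\kappa\sqrt m},\qquad \xi=\eta+\sqrt{\frac Lm},\qquad \delta_0=m(140A\eta)^{d_0}.$$

### 3.3 NTK Ridge Regression

The NTK of this model is

$$K(x,x')=x^\top x'\;\mathbb P\big[w_1(0)^\top x>0,\ w_1(0)^\top x'>0\big]=\frac{x^\top x'(\pi-\arccos x^\top x')}{2\pi}.$$

Let $K_{TT}$ be the kernel matrix of the retained inputs $X_T$. Define

$$\alpha_S(x)=(K_{TT}+\lambda I)^{-1}K(X_T,x),\qquad K_S(x,x')=K(x,x')-\alpha_S(x)^\top K(X_T,x').$$

The kernel predictor is $f_{ntk}^{\setminus S}(x)=\alpha_S(x)^\top y_T$.

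Let $\phi$ be a feature map of $K$, so that $\|\phi(x)\|^2=1/2$, and let $\Phi$ have columns $\phi(x_j)$ for $j\in T$. Then $K_S(x,x')=\langle\phi(x),(I+\Phi\Phi^*/\lambda)^{-1}\phi(x')\rangle$ and $\|(\Phi^*\Phi+\lambda I)^{-1}\Phi^*\|\le1/(2\sqrt\lambda)$. Hence

$$|K_S(x,x')|\le\tfrac12,\qquad \|\alpha_S(x)\|_1\le\sqrt{B/8}.\tag{3}$$

## 4 IFs for Networks of Finite Width

Let $f_{nn}$ and $f_{nn}^{\setminus S}$ be the networks at $M$-stationary points of $\mathcal L$ and $\mathcal L^{\setminus S}$, with the same initialization. For $\bullet\in\{nn,ntk\}$, define the deletion effect and the IF by

$$\Delta_\bullet(S,x)=f_\bullet^{\setminus S}(x)-f_\bullet(x),\qquad \mathcal I_\bullet(S,x_{te})=\tfrac12(f_\bullet^{\setminus S}(x_{te})-y_{te})^2-\tfrac12(f_\bullet(x_{te})-y_{te})^2 .$$

We first study the estimate

$$\tilde\Delta(S,x)=\frac1\lambda\sum_{i\in S}K_S(x,x_i)\,(f_{nn}(x_i)-y_i).\tag{4}$$

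This is the classical deletion formula of ridge regression, evaluated with the residuals of the network. With the residuals of $f_{ntk}$ it equals $\Delta_{ntk}$. It needs no retraining, and its size is at most $M|S|/(2\lambda)$.

Let $\Lambda_S=1+\max\|\alpha_S(x)\|_1$, with the maximum taken over $x_{te}$ and the deleted inputs. By (3), $\Lambda_S^2\le2B$.

**Theorem 1.** *Suppose the inputs are $(A,p)$-spread and $m\ge C(M^2B^4/\kappa^2+B^2L)$. With probability at least $1-\delta-\delta_0$ over the data and the initialization, the following holds for every $S\subseteq[n]$ and every choice of $M$-stationary points of $\mathcal L$ and $\mathcal L^{\setminus S}$:*

$$\big|\Delta_{nn}(S,x_{te})-\tilde\Delta(S,x_{te})\big|\le \frac{CM\Lambda_S^2}{\sqrt m}\Big(\frac{MB}{\kappa}+\sqrt L\Big)\frac{|S|+q}{\lambda}.$$

**Remark.** Let $p=0$ and fix $M$ and $\delta$. For nonempty $S$ and $\epsilon\le1$, the error is at most $\epsilon|S|/\lambda$ once $m$ is of order $(B^4/\kappa^2+B^2\log n)/\epsilon^2$. The dimension and $A$ enter only through $\delta_0$. This term tends to zero with $m$ when $d_0\ge3$. It is at most $\delta$ when $d_0\ge4$ and $m\ge(140AMB/\kappa)^4/\delta$.

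To prove Theorem 1, we read (2) as a formula for $W(0)$ in terms of $W$. On each activation pattern this map is affine, with Jacobian at most $e^B$, and the homogeneity of ReLU bounds the change in Gaussian density. Tail bounds for independent neurons therefore transfer to all stationary points at once. They show that the number of activations that can switch is proportional to the perturbation. The deletion effect then solves the ridge equations up to a small relative error. See Appendix A for the proof.

Replacing the residuals in (4) by those of $f_{ntk}$ costs only $|S|/(2\lambda)$ times the prediction error. This gives our result for the estimate of Zhang and Zhang.

**Theorem 2.** *Suppose the inputs are $(A,p)$-spread, $0<\epsilon\le1$, and*

$$\kappa\le c\,\epsilon\sqrt{\frac{\lambda}{nL}},\qquad m\ge\frac{CM^4n^5}{\kappa^2\epsilon^2\lambda^5}.$$

*With probability at least $1-\delta-\delta_0$, for every $S$ and all $M$-stationary points whose test residuals are also at most $M$ in absolute value,*

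$$|\mathcal I_{nn}(S,x_{te})-\mathcal I_{ntk}(S,x_{te})|\le M\epsilon\,\min\Big\{1,\frac{|S|+q}{\lambda}\Big\}.$$

**Remark.** For constant $M$, the conditions (1) imply ours up to constants, because $\lambda<\sqrt n$ gives $\delta L=O(B)$ and $B^5\le n^8/\lambda^6$. Taking $(A,p)=(0,1)$ thus recovers Theorem 2 of Zhang and Zhang on every dataset. The essential improvement is the factor $(|S|+q)/\lambda$.

The table lists widths sufficient for error $\epsilon/\lambda$ on a single deletion. It assumes fixed $\epsilon,\delta,M$ and uniform inputs with $d\ge5$. Here $\tilde O$ hides powers of $\log n$.

| | $\lambda=\sqrt n/2$ | $\lambda=\Theta(n)$ |
|---|---|---|
| Zhang and Zhang (2022) | $O(n^8)$ | not covered |
| Theorem 2, same estimate | $\tilde O(n^3)$ | $\tilde O(1)$ |
| Theorem 1, estimate (4) | $O(n^2)$ | $\tilde O(1)$ |

## 5 Lower Bounds for the Approximation Error

We now examine how far Theorem 1 can be improved. See Appendix B for the proofs.

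### 5.1 The Effects of Width

Let $d=4$, $\mathcal V=e_4^\perp$, $\lambda=n$ and $x_{te}=(e_4-e_1)/\sqrt2$. Draw the inputs uniformly from a cap around $e_1$ in the unit sphere of $\mathcal V$, of sufficiently small absolute radius, and give them label $1$. These inputs are $(C,0)$-spread.

We train by gradient flow, which neither uses nor changes the last coordinate of a neuron. If the flow or its limit point is not unique, we select one by any measurable rule that ignores these coordinates.

**Theorem 3.** *In this setting, suppose $\kappa\le c/\sqrt{\log(2n)}$ and $m\ge C\kappa^{-6}$. Fix a nonempty $S$ and let $\hat\Delta$ be $\Delta_{ntk}$ or $\tilde\Delta$. Each of the following holds with probability at least $1/20$:*

$$|\Delta_{nn}(S,x_{te})-\hat\Delta(S,x_{te})|\ge\frac{c|S|}{\lambda\sqrt m},\qquad |f_{nn}(x_{te})-f_{ntk}(x_{te})|\ge c\kappa .$$

For $\kappa=c/\sqrt{\log(2n)}$, the first bound matches Theorem 1 up to a factor $O(\sqrt{\log n})$. The second shows that the prediction error can be of order $1/\sqrt{\log n}$ while single deletion effects, of order $1/n$, are estimated accurately.

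### 5.2 The Effects of Regularization

**Theorem 4.** *Suppose $n$ is even, $B\ge C$ and $m\le cB^4/\kappa^2$. There is a dataset in $\mathbb R^2$ with two test inputs such that, with probability at least $0.9$, networks trained by gradient flow satisfy $|\Delta_{nn}([n],x)-\hat\Delta([n],x)|\ge1/10$ at one of the two. This holds for both $\hat\Delta=\Delta_{ntk}$ and $\hat\Delta=\tilde\Delta$.*

For $S=[n]$ and fixed $M,\delta$, the bound of Theorem 1 is $O((B^2/\kappa+B\sqrt L)/\sqrt m)$ on any dataset. Apart from the logarithmic term, it becomes small at the order of width where this obstruction ends.

### 5.3 The Effects of Training Points

**Theorem 5.** *Let $x_j=x_{te}=e_1$ and $y_j=1$ for all $j$. Suppose $\lambda=n$, $\kappa\le c$ and $m\ge C/\kappa^2$. With probability at least $0.9$, the loss $\mathcal L$ has two $2$-stationary points such that, whatever the retrained network is, one of them satisfies*

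$$|\Delta_{nn}(\{1\},x_{te})-\tilde\Delta(\{1\},x_{te})|\ge\frac{c}{\kappa\sqrt m}\cdot\frac n\lambda .$$

Hence the term $np$ in $q$ cannot be dropped from a theorem about all stationary points.

## 6 Conclusion

We have shown that the finite-width errors of a trained and a retrained ReLU network cancel, so that the NTK approximates IFs at their own scale. Three questions remain open:

1. Whether the particular stationary points selected by gradient flow enjoy the same gain on degenerate inputs.
2. What the best power of $n/\lambda$ is for single deletions on spread inputs. We do not claim that the exponent $5$ in Theorem 2 is optimal.
3. Whether the change of measure extends to deep networks.

## Appendix A: Proofs for Section 4

Put $\tau=M/(\lambda\sqrt m)$. Each sample contributes at most $\tau$ to the displacement in (2). Thus every $M$-stationary point satisfies

$$\|w_r-w_r(0)\|_2\le n\tau=\eta\kappa.\tag{5}$$

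We repeatedly use $\mathbb P[|\mathcal N(0,\kappa^2)|\le t]\le t/\kappa$.

We begin by checking that gradient flow is covered. By gradient flow we mean a locally absolutely continuous solution of $\dot W=-\nabla\mathcal L^{\setminus S}(W)$, started at $W(0)$, in which $\sigma'$ may be any element of $\partial\sigma$.

**Lemma 1.** *The flow is bounded, and each limit point $W$ satisfies (2). If $|f(x;W(0))|\le b$ on all training and test inputs, then $\|W-W(0)\|_F\le\sqrt B(1+b)$ and all residuals of $W$ are at most $(1+\sqrt B)(1+b)$.*

*Proof.* An absolutely continuous function has derivative zero almost everywhere on its zero set. The chain rule therefore holds for any choice of $\sigma'(0)$, and $\frac{d}{dt}\mathcal L^{\setminus S}=-\|\dot W\|_F^2$ almost everywhere. So the loss does not increase. Since $f$ is $1$-Lipschitz in $W$, this gives the stated bounds.

It also gives $\int_0^\infty\|\dot W\|_F^2\,dt<\infty$. Suppose $W(t_k)\to W$ with $t_k\to\infty$. We can choose $t_k'\in[t_k,t_k+1]$ at which the equation holds and $\dot W(t_k')\to0$. By Cauchy–Schwarz, $W(t_k')\to W$. Along a subsequence the $s_{rj}(t_k')$ converge, and (2) follows because $\partial\sigma$ has a closed graph. ∎

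Next we compare stationary points with independent neurons. For $J\subseteq[n]$, let $\gamma_J$ be the law of the orthogonal projection of $\mathcal N(0,\kappa^2I_d)$ onto $\{x_j:j\in J\}^\perp$. Define a measure on $\mathbb R^d$ by

$$\nu=\sum_{J\subseteq[n]}(\eta/n)^{|J|}\gamma_J .$$

The term $J=\emptyset$ is the initial Gaussian law. The other terms have total mass at most $e^\eta-1$.

**Lemma 2.** *Fix any dataset and any signs $a_r$. For every Borel set $\mathcal A\subseteq(\mathbb R^d)^m$,*

$$\mathbb P_{W(0)}[\mathcal L\text{ has an }M\text{-stationary point in }\mathcal A]\le e^{2B/\kappa^2}\,\nu^{\otimes m}(\mathcal A).$$

*Proof.* Partition the parameter space into cells according to the signs, in $\{-,0,+\}$, of all $w_r^\top x_j$. Fix a cell $\mathcal C$. Let $O_r=\{j:w_r^\top x_j=0\}$ on this cell, let $E_r=\mathrm{span}\{x_j:j\in O_r\}$, and let $d_r=\dim E_r$. Then $\mathcal C\subseteq U:=\prod_rE_r^\perp$.

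On $\mathcal C$ we have $f(x_j;W)=\langle\phi_j,W\rangle$, where $\phi_j$ has the constant blocks $a_r\mathbb I(w_r^\top x_j>0)x_j/\sqrt m$. In particular $\|\phi_j\|\le1$. Define an affine map on $U\times U^\perp$ by

$$\Psi(W,Z)=W-\frac1\lambda\sum_j(y_j-\langle\phi_j,W\rangle)\phi_j-Z .$$

If $W\in\mathcal C$ is $M$-stationary, then (2) gives $W(0)=\Psi(W,Z)$ for some $Z\in\prod_r\mathcal Z_r$, where

$$\mathcal Z_r=\sum_{j\in O_r}[-\tau,\tau]\,x_j\subseteq E_r .$$

It suffices to bound the Gaussian measure of $\Psi((\mathcal A\cap\mathcal C)\times\prod_r\mathcal Z_r)$. We need three estimates.

*Jacobian.* With respect to $U\oplus U^\perp$, the linear part of $\Psi$ is block triangular. Its diagonal blocks are $I+Q$ and $-I$, where $Q=\lambda^{-1}\sum_j(P_U\phi_j)(P_U\phi_j)^\top\succeq0$ and $P_U$ is the orthogonal projection. Its absolute determinant therefore lies between $1$ and $e^{\operatorname{tr}Q}\le e^B$.

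*Density.* Since $\langle W,Z\rangle=0$ and $(y_j-u)u\le1/4$ for all real $u$, we have $\langle W,\Psi\rangle\ge\|W\|_F^2-B/4$. Hence

$$\|\Psi\|_F^2\ge2\langle W,\Psi\rangle-\|W\|_F^2\ge\|W\|_F^2-B/2 .$$

The Gaussian density at $\Psi(W,Z)$ is thus at most $e^{B/(4\kappa^2)}(2\pi\kappa^2)^{-md/2}e^{-\|W\|_F^2/(2\kappa^2)}$.

*Volume.* For vectors $v_j$ in a $k$-dimensional Euclidean space, the volume of $\sum_j[0,1]v_j$ is $\sum_{|J|=k}|\det(v_j)_{j\in J}|$ (Shephard 1974). Let $b(E)$ be the number of sets $J\subseteq[n]$ indexing a basis of $E$, with $b(\{0\})=1$. By Hadamard's inequality, $\mathrm{vol}(\mathcal Z_r)\le(2\tau)^{d_r}b(E_r)$.

Now change variables and use $2\tau/\sqrt{2\pi\kappa^2}\le\eta/n$. The contribution of $\mathcal C$ is at most

$$e^{B+B/(4\kappa^2)}\Big(\prod_r(\eta/n)^{d_r}b(E_r)\Big)\gamma_U(\mathcal A\cap\mathcal C),$$

where $\gamma_U$ is the law $\mathcal N(0,\kappa^2P_U)$. Cells with the same $(E_1,\dots,E_m)$ are disjoint, and each $J$ indexes a basis of at most one subspace. Summing over the cells and using $\kappa\le1$ proves the claim. ∎

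We use Lemma 2 to bound cascades of switching activations. For $t,h\ge0$ define

$$N(w,t)=\#\{j:|w^\top x_j|\le t\},\qquad F_h(w)=\max\{k\in\{0,\dots,n\}:k\le N(w,\tau(h+k))\}.$$

Thus $F_h(w)$ bounds the number of switches when a neuron is pushed by $\tau h$ and each switch pushes it by a further $\tau$. It is nondecreasing in $h$.

**Lemma 3.** *Suppose the inputs are $(A,p)$-spread and $\eta\le1$. With probability at least $1-2\delta/3-\delta_0$, every $M$-stationary point of $\mathcal L$ satisfies*

$$\frac1m\sum_rF_h(w_r)\le C\Big(\eta+\frac Lm\Big)(h+q)\qquad\text{for all }h\in[0,2n].$$

*Proof.* Let $\mathcal G$ be the deterministic set of vectors $w$ such that $\sum_j\mathbb P[|w^\top x_j|\le2\tau k]\le k/20$ for all integers $k>q$.

*Step 1: the neurons lie in $\mathcal G$.* If $p\ge1/2$, then $q\ge20n$ and $\mathcal G=\mathbb R^d$. Otherwise, taking $t=\sqrt{d_0}$ in Definition 2 gives $A\sqrt{d_0}\ge1/2$.

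If $\|P_{\mathcal V}w\|_2\ge80A\sqrt{d_0}\,n\tau$, the sum defining $\mathcal G$ is at most $np+k/40\le k/20$, so $w\in\mathcal G$. By (5), it is enough that $\|P_{\mathcal V}w_r(0)\|_2\ge82A\eta\kappa\sqrt{d_0}$ for all $r$.

A standard Gaussian vector in $\mathbb R^{d_0}$ has norm at most $s\sqrt{d_0}$ with probability at most $(s\sqrt e)^{d_0}$. Indeed, its density is at most $(2\pi)^{-d_0/2}$, and the unit ball has volume at most $(2\pi e/d_0)^{d_0/2}$. Since $82\sqrt e<140$, with probability at least $1-\delta_0$ all neurons of all $M$-stationary points lie in $\mathcal G$.

*Step 2: long cascades are rare under $\nu$.* Put

$$G(w)=\mathbb I(w\in\mathcal G)\sum_{k>q}e^k\,\mathbb I\big(N(w,2\tau k)\ge k\big).$$

Let $N^{\setminus J}$ count only indices outside $J$. For fixed $w\in\mathcal G$ and $k>q$, the Chernoff bound gives

$$\mathbb P\big[N^{\setminus J}(w,2\tau k)\ge k-|J|\big]\le e^{-3(k-|J|)}e^{(e^3-1)k/20}\le e^{3|J|-2k}.\tag{6}$$

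The measure $\gamma_J$ depends only on the inputs in $J$. By independence and (6), the expected $\gamma_J$-measure of $\{w\in\mathcal G:N(w,2\tau k)\ge k\}$ is at most $e^{3|J|-2k}$.

For $J=\emptyset$ we need an extra factor $\eta$. We have

$$\mathbb I\big(N(w,2\tau k)\ge k\big)\le\frac1k\sum_j\mathbb I(|w^\top x_j|\le2\tau k)\,\mathbb I\big(N^{\setminus\{j\}}(w,2\tau k)\ge k-1\big).$$

In the $j$-th term, integrate first over the other inputs using (6), and then over $w$. The expected $\gamma_\emptyset$-measure of the same set is at most $\frac nk\cdot\frac{2\tau k}\kappa e^{3-2k}=2\eta e^{3-2k}$. Summing over $J$ and $k$,

$$\mathbb E\int G\,d\nu\le\big(2e^3\eta+e^{e^3\eta}-1\big)\sum_{k>q}e^{-k}\le C\eta e^{-q}.$$

Since $e^{-q}\le\delta/3$, Markov's inequality gives $\int G\,d\nu\le C\eta$ with probability at least $1-\delta/3$. Fix a dataset with this property.

*Step 3: transfer to stationary points.* Let $h\ge q\ge1$, $w\in\mathcal G$ and $k=F_h(w)$. If $k>h$, then $N(w,2\tau k)\ge k$, so $e^{k/h}\le G(w)$. If $k\le h$, then $k\le N(w,2\tau h)$. Since $e^u\le1+2u$ on $[0,1]$, in both cases

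$$e^{F_h(w)/h}\le1+2\min\{1,N(w,2\tau h)/h\}+G(w).$$

The $\gamma_\emptyset$-mean of $N(w,2\tau h)/h$ is at most $2\eta$. Therefore

$$\int_{\mathcal G}e^{F_h/h}\,d\nu\le1+4\eta+3(e^\eta-1)+C\eta\le e^{C\eta}.$$

Apply Lemma 2 to $\mathcal A=\{W\in\mathcal G^m:\sum_rF_h(w_r)\ge zh\}$. By Markov's inequality for $\nu^{\otimes m}$, this set contains an $M$-stationary point with probability at most $\exp(2B/\kappa^2+C\eta m-z)$.

The assumption $\eta\le1$ gives $\kappa\sqrt m\ge1$, and hence $B/\kappa^2\le\eta m$. For $z=C\eta m+L$, with a larger $C$, the probability is therefore at most $\delta/(8n)$.

Take a union bound over the at most $2n$ values $h=2^\ell q$ with $0\le\ell\le\lceil\log_2(2n)\rceil$. Any $h\in[0,2n]$ can be rounded up to one of these values that is at most $2h+q$. Together with Step 1, this proves the lemma. ∎

The remaining probabilistic ingredient is standard. Let $X^+=\{x_{te},x_1,\dots,x_n\}$. Call $s\in[0,1]^m$ a *gate vector* for $x$ if $s_r=\mathbb I(w_r(0)^\top x>0)$ whenever $|w_r(0)^\top x|>n\tau$.

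**Lemma 4.** *With probability at least $1-\delta/3$, for all $x,x'\in X^+$ and all gate vectors $s$ for $x$ and $s'$ for $x'$,*

$$\Big|\frac{x^\top x'}m\sum_rs_rs'_r-K(x,x')\Big|\le C\xi,\qquad |f(x;W(0))|\le C\kappa\sqrt L .$$

*Proof.* Condition on the data, and apply Hoeffding's inequality with a union bound. The first estimate holds for the initial gates with error $C\sqrt{L/m}$. Also, for each $x\in X^+$, the fraction of neurons with $|w_r(0)^\top x|\le n\tau$ is at most $\eta+C\sqrt{L/m}$. Gate vectors differ from the initial gates only on these neurons, which proves the first claim.

For the second, $\mathbb E e^{ta_r\sigma(w_r(0)^\top x)}\le\mathbb E\cosh(t\,w_r(0)^\top x)=e^{t^2\kappa^2/2}$. So $f(x;W(0))$ is $\kappa$-sub-Gaussian, and a union bound finishes the proof. ∎

If $W$ and $W'$ both satisfy (5), integration along the segment between them gives

$$f(x;W')-f(x;W)=\frac1{\sqrt m}\sum_ra_r\bar s_r(x)\,(w_r'-w_r)^\top x,\tag{7}$$

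where $\bar s_r(x)=\int_0^1\mathbb I\big(((1-t)w_r+tw_r')^\top x>0\big)\,dt$. The whole segment satisfies (5), so $\bar s(x)$ is a gate vector for $x$.

**Proof of Theorem 1.** The width condition makes $B\xi$ a sufficiently small constant. In particular $\eta\le1$ and $L/m\le\xi$. We work on the events of Lemmas 3 and 4, which do not depend on $S$.

Let $(W,\beta,s)$ and $(W',\beta',s')$ be as in Definition 1 for $\mathcal L$ and $\mathcal L^{\setminus S}$. Put

$$b=\beta'-\beta,\qquad h=\lambda\|b\|_1/M\le2n,\qquad k_r=\#\{j:s_{rj}\ne s'_{rj}\}.$$

Subtracting the two instances of (2) gives

$$w_r'-w_r=\frac{a_r}{\sqrt m}\sum_j\big[b_js'_{rj}+\beta_j(s'_{rj}-s_{rj})\big]x_j.\tag{8}$$

Thus $\|w_r'-w_r\|_2\le\tau(h+k_r)$. If $s_{rj}\ne s'_{rj}$, then $w_r^\top x_j$ and $w_r'^\top x_j$ do not have the same strict sign, so $|w_r^\top x_j|\le\|w_r'-w_r\|_2$. It follows that $k_r\le N(w_r,\tau(h+k_r))$, and hence $k_r\le F_h(w_r)$.

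Insert (8) into (7), and note that $(s'_{rj})_r$ is a gate vector for $x_j$. Lemmas 3 and 4 give, for $x\in X^+$,

$$\Delta_{nn}(S,x)=\sum_jK(x,x_j)b_j+R(x),\tag{9}$$

where, for an absolute constant $C_1$,

$$\|R\|_\infty:=\max_{X^+}|R|\le C\xi\|b\|_1+\frac M{\lambda m}\sum_rk_r\le C_1\xi\frac M\lambda(h+q).\tag{10}$$

By the definition of the coefficients, $b_i=-\beta_i$ for $i\in S$, and $\lambda b_j=-\Delta_{nn}(S,x_j)$ for $j\in T$. Solving (9) on $T$ gives

$$b_T=\sum_{i\in S}\beta_i\alpha_S(x_i)-(K_{TT}+\lambda I)^{-1}R(X_T).\tag{11}$$

The last term has $\ell_1$-norm at most $\sqrt n\|R(X_T)\|_2/\lambda\le B\|R\|_\infty$. Hence

$$h\le\Lambda_S|S|+C_1B\xi(h+q).$$

Since $C_1B\xi\le1/2$, we obtain $h+q\le2(\Lambda_S|S|+q)$. Finally, substituting (11) into (9) gives

$$\Delta_{nn}(S,x_{te})=-\sum_{i\in S}K_S(x_{te},x_i)\beta_i+R(x_{te})-\alpha_S(x_{te})^\top R(X_T).\tag{12}$$

The first term is $\tilde\Delta(S,x_{te})$. By (10), the rest is at most $\Lambda_S\|R\|_\infty\le2C_1M\xi\Lambda_S^2(|S|+q)/\lambda$ in absolute value. ∎

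For Theorem 2 we also need a bound on the predictions.

**Lemma 5.** *On the event of Lemma 4, for every $S$, every $M$-stationary point of $\mathcal L^{\setminus S}$ and every $x\in X^+$,*

$$|f_{nn}^{\setminus S}(x)-f_{ntk}^{\setminus S}(x)|\le\epsilon_0:=C\sqrt B\big(\kappa\sqrt L+MB\xi\big).$$

*Proof.* Apply (7) to $W(0)$ and the stationary point, and insert (2). Since $\|\beta\|_1\le MB$, Lemma 4 gives

$$f_{nn}^{\setminus S}(x)=K(x,X_T)\beta_T+R_0(x),\qquad |R_0(x)|\le C(\kappa\sqrt L+MB\xi).$$

From $\lambda\beta_T=y_T-f_{nn}^{\setminus S}(X_T)$ we get $\beta_T=(K_{TT}+\lambda I)^{-1}(y_T-R_0(X_T))$. The difference of the predictions is therefore $R_0(x)-\alpha_S(x)^\top R_0(X_T)$, and (3) applies. ∎

**Proof of Theorem 2.** The hypotheses give $\sqrt L\le1/\kappa$. Hence $\xi\le2\eta$, the width condition of Theorem 1 holds, and $\epsilon_0\le c\epsilon$.

The kernel predictors satisfy (9) with $R=0$. So (12) shows that $\Delta_{ntk}$ is given by (4) with $f_{ntk}$ in place of $f_{nn}$. Theorem 1, Lemma 5 and (3) now give, at $x_{te}$,

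$$|\Delta_{nn}-\Delta_{ntk}|\le C\epsilon_0\frac{|S|+q}\lambda,\qquad |\Delta_{ntk}|\le\frac{(M+\epsilon_0)|S|}{2\lambda}.\tag{13}$$

Each IF equals $\Delta_\bullet$ times the average of the two test residuals. Therefore

$$|\mathcal I_{nn}-\mathcal I_{ntk}|\le M|\Delta_{nn}-\Delta_{ntk}|+\epsilon_0|\Delta_{ntk}|\le CM\epsilon_0\frac{|S|+q}\lambda .$$

Comparing the two squared losses separately by Lemma 5 also gives the bound $3M\epsilon_0$. The theorem follows from $\epsilon_0\le c\epsilon$. ∎

## Appendix B: Proofs for Section 5

We use one elementary fact. For independent uniform signs $\varsigma_r$, a vector $g\in\mathbb R^m$ and any real $g_0$,

$$\mathbb P\Big[\big|g_0+\textstyle\sum_r\varsigma_rg_r\big|\ge\|g\|_2/2\Big]\ge3/32.\tag{14}$$

Indeed, the sum has second moment $\|g\|_2^2$ and fourth moment at most $3\|g\|_2^4$. By the Paley–Zygmund inequality, its absolute value is at least $\|g\|_2/2$ with probability at least $3/16$. By symmetry, each sign carries half of this probability.

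**Proof of Theorem 3.** We omit $S$ from the notation. Suppose first that the cap has radius zero. Then

$$f_{ntk}(e_1)=\frac13,\qquad K_S(x,e_1)=\frac{n\,K(x,e_1)}{n+|T|/2},\qquad K(-e_1,e_1)=0,\qquad \sqrt2K(x_{te},e_1)=-\frac18 .$$

Hence $\sqrt2\Delta_{ntk}(x_{te})-\Delta_{ntk}(-e_1)\ge|S|/(18n)$.

For a small cap, all kernel entries change by at most a small $\omega$. Since $\|(K_{TT}+nI)^{-1}\|_2\le1/n$, the resolvent identity shows that $K_S$ and $f_{ntk}(x_i)$ change by $O(\omega)$, uniformly in $n$ and $S$. For a small absolute radius, the same expression is thus at least $|S|/(19n)$.

Take $\delta=1/200$ and $M=3$, which is valid by Lemmas 1 and 4. The hypotheses give $\delta_0\le1/200$ and make $\epsilon_0$ sufficiently small. Applying (13) at both $x_{te}$ and $-e_1$, with probability at least $0.98$ we have

$$\sqrt2\Delta_{nn}(x_{te})-\Delta_{nn}(-e_1)\ge|S|/(20n).\tag{15}$$

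Let $b_r=-w_r^\top e_1$ and $b_r'=-w_r'^\top e_1$ for the two trained networks. Write their common last coordinate as $\varsigma_rz_r$ with $z_r\ge0$. The signs $\varsigma_r$ are uniform and independent of the data, the variables $(a_r,b_r,b_r',z_r)_{r}$ and $\hat\Delta$. We have

$$\sqrt2\Delta_{nn}(x_{te})=\frac1{\sqrt m}\sum_ra_r\int_{b_r}^{b_r'}\mathbb I(t+\varsigma_rz_r>0)\,dt=g_0+\sum_r\varsigma_rg_r,$$

where $g_0$ does not depend on the signs and $g_r=\frac{a_r}{2\sqrt m}\int_{b_r}^{b_r'}\mathbb I(|t|\le z_r)\,dt$.

The same integral formula with $z_r=0$ gives $\Delta_{nn}(-e_1)$, and the integrands differ only where $|t|\le z_r$. The left side of (15) is therefore at most $2\|g\|_1\le2\sqrt m\|g\|_2$. So $\|g\|_2\ge|S|/(40n\sqrt m)$ with probability at least $0.98$. This event does not depend on the signs, and (14) proves the first claim.

For the second claim, the coefficient of $\varsigma_r$ in $\sqrt2f_{nn}(x_{te})$ is $\frac{a_r}{2\sqrt m}[\sigma(b_r+z_r)-\sigma(b_r-z_r)]$. Its magnitude is at least $z_r/(2\sqrt m)$ when $b_r\ge0$.

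Each neuron independently satisfies $-w_r(0)^\top e_1\ge\kappa$ and $z_r\ge\kappa$ with probability above $0.05$. With probability at least $0.99$, at least $m/25$ neurons do so. When (5) holds, they have $b_r\ge0$, because $\eta\le1$. Thus the coefficient vector has norm at least $\kappa/10$ with probability at least $0.97$, and (14) applies again. ∎

**Proof of Theorem 4.** Let $\theta=1/B$ and $x_\pm=(\cos\theta,\pm\sin\theta)$. Take $n/2$ copies of each point, with labels $\pm1$, and use $x_\pm$ as the test inputs. Put

$$D(W)=f(x_+;W)-f(x_-;W)=\frac1{\sqrt m}\sum_ra_r\psi(w_r),$$

where $\psi(b,z)=\sigma(b\cos\theta+z\sin\theta)-\sigma(b\cos\theta-z\sin\theta)$.

The function $\psi$ is $2\theta$-Lipschitz in $z$. For fixed $z$ it takes values between $0$ and $2z\sin\theta$, and it is constant on each of the half-lines $\pm b>2\theta|z|$. Write $w_r(0)=(b_r,z_r)$ and $v_r=\|w_r-w_r(0)\|_2$. Then

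$$|\psi(w_r)-\psi(w_r(0))|\le2\theta v_r+2\theta|z_r|\,\mathbb I(|b_r|\le v_r+2\theta|z_r|).$$

For any $t>0$, distinguishing whether $v_r\le t\sqrt{\kappa|z_r|}$ gives

$$|z_r|\,\mathbb I(|b_r|\le v_r+2\theta|z_r|)\le|z_r|\,\mathbb I\big(|b_r|\le t\sqrt{\kappa|z_r|}+2\theta|z_r|\big)+\frac{v_r^2}{t^2\kappa}.$$

The first term on the right depends only on the initialization and has mean at most $C\kappa(t+\theta)$. Moreover, $\sum_rv_r^2\le2\mathcal L(W(0))/\lambda$, $\mathbb E\mathcal L(W(0))\le n$ and $\mathbb ED(W(0))^2\le4\theta^2$. By Markov's inequality, with probability at least $0.9$ we have $|D(W(0))|\le C\theta\le0.01$ and

$$|D(W)-D(W(0))|\le C\theta\Big[\sqrt B+\kappa\sqrt m\,(t+\theta)+\frac B{t^2\kappa\sqrt m}\Big].$$

Set $\zeta=\kappa\sqrt m/B^2$ and $t=\zeta^{-2/3}/B$. The right side is at most $C(B^{-1/2}+\zeta^{1/3}+\zeta)\le0.01$. The network trained on no data is the initial network, so

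$$|\Delta_{nn}([n],x_-)-\Delta_{nn}([n],x_+)|\le0.01,\qquad |D(W)|\le0.02.$$

On the other hand,

$$\mu:=\frac B2\big(K(x_+,x_+)-K(x_+,x_-)\big)\ge\frac B2\cdot\frac\theta\pi=\frac1{2\pi}.$$

The difference $\hat\Delta([n],x_-)-\hat\Delta([n],x_+)$ equals $2\mu/(1+\mu)$ for $\Delta_{ntk}$, and $\mu(2-D(W))$ for $\tilde\Delta$. Both exceed $0.27$. The error is therefore at least $0.13$ at one of the two inputs. ∎

**Proof of Theorem 5.** Put $z_r=w_r(0)^\top e_1$ and $I=\{r:a_r=1,\ -0.1/\sqrt m<z_r\le0\}$. The binomial variable $|I|$ has mean at least $c\sqrt m/\kappa$. With probability at least $0.9$, we have $|I|\ge c\sqrt m/\kappa$ and $|f(e_1;W(0))|\le0.1$.

For $\theta\in\{0,0.1\}$ define

$$H_\theta(\rho)=\frac1{\sqrt m}\sum_{a_r=1,\ z_r>-\theta/\sqrt m}\Big(z_r+\frac\rho{\sqrt m}\Big)-\frac1{\sqrt m}\sum_{a_r=-1}\sigma\Big(z_r-\frac\rho{\sqrt m}\Big).$$

This function is nondecreasing and $1$-Lipschitz, and $|H_\theta(0)|\le0.2$. Hence $\rho+H_\theta(\rho)=1$ has a unique solution $\rho_\theta$, which lies in $[0.4,1.2]$.

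Set $w_r=w_r(0)+a_r\rho_\theta s_re_1/\sqrt m$. If $a_r=1$, take $s_r=\mathbb I(z_r>-\theta/\sqrt m)$. If $a_r=-1$, take $s_r$ to be $\sqrt mz_r/\rho_\theta$ clipped to $[0,1]$. In each case $s_r\in\partial\sigma(w_r^\top e_1)$, and $f(e_1;W)=H_\theta(\rho_\theta)=1-\rho_\theta$. Since $\lambda=n$, we have $\sum_j\beta_j=\rho_\theta$. Thus both choices of $\theta$ give $2$-stationary points.

We have $H_{0.1}(\rho_0)-H_0(\rho_0)\ge0.3|I|/m$, and $\rho\mapsto\rho+H_{0.1}(\rho)$ is $2$-Lipschitz. Therefore

$$|\rho_0-\rho_{0.1}|\ge0.15\,|I|/m\ge c/(\kappa\sqrt m).$$

For $S=\{1\}$, formula (4) gives

$$\Delta_{nn}(S,e_1)-\tilde\Delta(S,e_1)=f_{nn}^{\setminus S}(e_1)-1+\big(1+K_S(e_1,e_1)/n\big)\rho_\theta .$$

Since $K_S(e_1,e_1)\ge0$, the two values of this error differ by at least $|\rho_0-\rho_{0.1}|$. One of them has absolute value at least half of this. ∎
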